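# Lower Bounds for Random Choice of the Sample Fraction in Hill's Estimator

Claude

*Autonomous unpublished manuscript*

Let $v_n$ be the smallest asymptotic mean squared error of Hill's estimator over non-random numbers $k$ of upper order statistics. We determine how much can be gained by a random $k$, under a second order von Mises condition and over a sufficiently wide range $k\le K=o(n)$. The smallest possible mean squared error is asymptotic to $v_n^{4/3}$ times a constant, which we identify. For stopping times of the Hill plot it has exact order $v_n^{9/7}$. The smallest error in a given sample has order $v_n^{3/2}$, with a limit law given by Brownian local time. These infima allow $k$ to depend on the distribution. In some models the first is attained asymptotically by a rule that uses only the data.

*2020 Mathematics Subject Classification:* 62G32, 60G50, 60J55, 60G40

*Key Words & Phrases:* extreme-value index, Hill plot, sample fraction, lower bound, local time

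## 1. Introduction

Let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics of an i.i.d. sample from a distribution function $F$ with extreme-value index $\gamma>0$. The estimator of Hill (1975) is

$$H_k:=\frac1k\sum_{i=0}^{k-1}\{\log X_{(n-i,n)}-\log X_{(n-k,n)}\}.\tag{1.1}$$

Observations below 1 are replaced by 1 in (1.1), so that $H_k$ is always defined. Throughout we assume that $U:=\{1/(1-F)\}^{\leftarrow}$ is eventually differentiable and that, for some $\rho\ge0$,

$$\eta(t):=\frac{tU'(t)}{\gamma U(t)}-1\to0\quad(t\to\infty),\qquad \pm\eta\in RV_{-\rho}.\tag{1.2}$$

We also assume that $|\eta|$ is asymptotic to a non-increasing function, which is automatic if $\rho>0$. The condition of Theorem 3.1 in de Haan and Dekkers (1989) implies (1.2) with $\rho>0$, by Karamata's theorem. The case $\rho=0$ is that of slowly varying bias, which they study for other estimators.

Choose integers $\kappa=\kappa(n)\to\infty$ and $K=K(n)$ such that

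$$\kappa\,\eta^2(n/\kappa)\to(1+\rho)^2,\qquad K/\kappa\to\infty,\qquad K/n\to0.\tag{1.3}$$

At $k=\kappa$ the bias and the standard deviation are asymptotically of equal size. We allow $1\le k\le K$. The optimal non-random $k$, in the sense of Hall (1982) and de Haan and Dekkers (1989), gives the asymptotic second moment

$$v_n:=\gamma^2\min_{k\le K}\Big\{\frac1k+\frac{\eta^2(n/k)}{(1+\rho)^2}\Big\}\sim\frac{\gamma^2}{\kappa}\,\inf_{t>0}\,(t^{-1}+t^{2\rho}).$$

In practice $k$ is computed from the sample. Such rules are given by Hall and Welsh (1985), Drees and Kaufmann (1998), Danielsson et al. (2001), Boucheron and Thomas (2015) and Lederer et al. (2025); see Belzile and Davison (2026) for a survey. They are judged against a non-random $k$, but $v_n$ is not a lower bound for a random $k$. The minimax bounds of Hall and Welsh (1984) and Drees (1998, 2001) concern the worst distribution in a class, and do not bound the error at a given $F$.

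We obtain sharp lower bounds at every $F$ satisfying the above assumptions. The infimum of $E(H_{\hat k}-\gamma)^2$ over all random $\hat k\le K$ is asymptotic to $C_\rho\gamma^2\kappa^{-4/3}$, although $\min_k|H_k-\gamma|$ is typically of order $\kappa^{-3/2}$ (Section 2). The difference is caused by a rare event. With probability of order $\kappa^{-1/3}$, the Hill plot leaves $\gamma$ after about $\kappa^{1/3}$ steps and never returns. If $\hat k$ must be a stopping time of the plot, the infimum has order $\kappa^{-9/7}$ (Section 3).

Both infima include rules that know $F$. In Section 4 we give models in which a rule based on the data alone attains the first bound, constant included. We also compare the choice of $k$ with bias reduction. Pickands' estimator and the moment estimators are not treated.

The closest earlier work that we know is of two kinds. Drees, de Haan and Resnick (2000) study the time that the Hill plot spends near $\gamma$, at the scale of its Gaussian approximation. Pène, Saussol and Zweimüller (2013) find the limit law of the time that a recurrent random walk needs to hit a fixed small interval. Lemma 2.3 below is a variant of their result, proved by the moment method of Darling and Kac (1957).

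## 2. Arbitrary choice of k

Write

$$\delta:=\kappa^{-1/2},\qquad Z_k:=H_k/\gamma-1,\qquad D:=\min_{k\le K}|Z_k|.$$

The letters $c,C$ denote positive constants not depending on $n$. A quantity is *negligible* if it is $O(\delta^p)$ for every $p$. Let $W$ be standard Brownian motion. Local times are normalized as occupation densities; for the standard facts about them used below see Revuz and Yor (1999).

### 2.a. Second moment

For $y,h>0$ define

$$\psi_y(h):=P\{h+W_t+t^{1+\rho}-yt>0\text{ for all }t\ge0\},\qquad g(y):=\lim_{h\downarrow0}\frac{\psi_y(h)}{2h}.$$

**Theorem 2.1.** *Under the assumptions of Section 1, with the infimum taken over all random variables $\hat k\in\{1,\dots,K\}$,*

$$\inf_{\hat k}E(H_{\hat k}-\gamma)^2=\gamma^2ED^2\sim C_\rho\,\gamma^2\kappa^{-4/3},$$

*where*

$$C_\rho:=2c_*\int_0^\infty y^{2/3}g(y)\,dy\in(0,\infty),\qquad c_*:=(3/4)^{2/3}\,\Gamma(5/3).$$

*In particular $C_0=9c_*/20=0.335\ldots$*

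**Remark.** The limit $g$ exists. Indeed, the process $h'+W_t+t^{1+\rho}-yt$ lies above $h'+W_t-yt$, so it reaches $h>h'$ before 0 with probability at least $(e^{2yh'}-1)/(e^{2yh}-1)$. By convexity of $t^{1+\rho}$, it then stays positive with probability at least $\psi_y(h)$. Hence $\psi_y(h)/(e^{2yh}-1)$ is non-increasing in $h$. Also

$$\psi_y(h)\le P\{h+W_t+t>0\text{ for }t\le1\}\le Ch.$$

So $g$ is finite and non-increasing, and $g(y)>0$ if $\rho>0$ or $y<1$. For $\rho=0$ we have $\psi_y(h)=1-e^{-2h(1-y)^+}$ and $g(y)=(1-y)^+$, which gives the value of $C_0$.

The proof uses four lemmas. Write $X_{(n-i+1,n)}=U(e^{\omega_i})$, where $\omega_1>\dots>\omega_n$ are standard exponential order statistics, and put $\omega_{n+1}=0$. The variables $\xi_i:=i(\omega_i-\omega_{i+1})$ are i.i.d. standard exponential. Define

$$S_k:=\sum_{i\le k}(\xi_i-1),\qquad b(x):=\int_0^\infty\eta(e^{x+r})e^{-r}dr,\qquad b_k:=b(\log(n/k)),$$

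$$Y_k:=S_k+kb_k,\qquad e_k:=|b_k|k^{-1/3},\qquad \ell:=\lceil\kappa^{1/20}\rceil .$$

Let $s$ be the eventual sign of $\eta$. We have $b(x)\sim\eta(e^x)/(1+\rho)$ and $b'(x)=b(x)-\eta(e^x)=O(|b(x)|)$ a.e. Hence, for every fixed $M>0$:

* for $k\le M\kappa$, the numbers $b_k$ and the increments of $kb_k$ and $ke_k$ are uniformly $O(\delta)$;
* $\delta kb_k-s(k/\kappa)^{1+\rho}\to0$ uniformly in $k\le M\kappa$;
* $|b_k|\ge(M^\rho-o(1))\delta$ uniformly in $M\kappa\le k\le K$.

We use these facts without further comment.

**Lemma 2.2.** *The complement of*

$$G:=\{|Z_k-Y_k/k|\le e_k\text{ for }\ell\le k\le K\}$$

*has negligible probability. For fixed $y>0$, $P\{\min_{k<\ell}|Z_k|\le y\delta\}=o(\delta^{2/3})$. Moreover $\sup_{n,k}EZ_k^4<\infty$.*

**Proof.** Given $\omega_{k+1}=x$, with $x$ large,

$$Z_k-\frac{S_k}{k}=\frac1k\sum_{i\le k}\int_0^{\omega_i-x}\eta(e^{x+r})\,dr,\tag{2.1}$$

and the $\omega_i-x$ form an ordered standard exponential sample. In random order the summands are i.i.d. with mean $b(x)$, and they are bounded by $C|b(x)|(\omega_i-x)$. By Bernstein's inequality, (2.1) is within $|b(x)|k^{-1/3}/4$ of $b(x)$, except with probability $2\exp(-ck^{1/3})$.

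By binomial tail bounds, $|\omega_{k+1}-\log(n/k)|\le k^{-2/5}$ except with probability $2\exp(-ck^{1/5})$. In that case $|b(\omega_{k+1})-b_k|\le C|b_k|k^{-2/5}$. Summation over $k\ge\ell$ proves the first statement.

Outside a negligible event $\omega_{\kappa+1}\ge\log(n/\kappa)-1$. Then, for $k<\ell$, (2.1) is at most $C\delta(1+S_k/k)$ in absolute value, so $|Z_k|\le y\delta$ implies $|S_k|\le C\delta k$. The density of $S_k$ is at most 1. The probability in the second statement is therefore $O(\delta\ell^2)=O(\delta^{4/5})$.

Finally, (1.2) and the convention below (1.1) give $0\le H_k\le C(2+S_k/k)$. ∎

Let $L$ be the local time of $W$ at 0 and put $\Lambda_T:=\int_0^Tt\,dL_t$.

**Lemma 2.3.** *Fix $T,u>0$ and let $J\to\infty$. For $k\le TJ$ let $I_k\subset[-1,1]$ be intervals with $|I_k|\le CJ^{-1/2}$, such that $J^{1/2}|I_k|\to2ut$ whenever $k/J\to t>0$. Let $S^J$ be the linear interpolation of $k/J\mapsto S_k/\sqrt J$. Then*

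$$E[\Phi(S^J);\,S_k\notin I_k\text{ for all }k\le TJ]\to E[\Phi(W)e^{-2u\Lambda_T}]$$

*for every continuous $\Phi$ on $C[0,T]$ of at most linear growth.*

**Proof.** First let $\Phi$ be bounded and depend on finitely many coordinates. Let $N$ be the number of $k\le TJ$ with $S_k\in I_k$. Then

$$E\Big[\Phi(S^J)\binom Nr\Big]=\sum_{k_1<\dots<k_r\le TJ}E[\Phi(S^J);\,S_{k_i}\in I_{k_i}\text{ for }i\le r].$$

The density of $S_j$ is at most $Cj^{-1/2}$. With $k_0=0$, each term is thus bounded by $\|\Phi\|_\infty\prod_iC\{J(k_i-k_{i-1})\}^{-1/2}$. These bounds sum to at most $\|\Phi\|_\infty C^r/\Gamma(1+r/2)$. For fixed $r$, the terms with some gap below $\varepsilon J$ contribute $O(\sqrt\varepsilon)$.

The local limit theorem for densities applies to the remaining terms. With $t_0=0$, the sum therefore tends to

$$\int_{0<t_1<\dots<t_r<T}E[\Phi(W)\mid W_{t_1}=\dots=W_{t_r}=0]\prod_{i=1}^r\frac{2ut_i\,dt_i}{\sqrt{2\pi(t_i-t_{i-1})}}.$$

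By Kac's moment formula this equals $E[\Phi(W)(2u\Lambda_T)^r]/r!$. Now use $1_{\{N=0\}}=\sum_r(-1)^r\binom Nr$ and dominated convergence in $r$. The general case follows because $S^J$ is tight and $\|S^J\|_\infty$ is bounded in $L^2$. ∎

**Lemma 2.4.** *Let $V_j=x\pm S_j+d_j$, where $x\ge0$ and the $d_j$ are non-random, $d_0=0$, and $|d_{j+1}-d_j|\le A\delta$ for $j<\kappa$, with $A$ fixed.*

*(a) For large $n$,*

$$E\big[(1+\delta\max_{j\le\kappa}|V_j|)^4;\ V_j>0\text{ for }1\le j\le\kappa/5\big]\le C\delta(1+x)(1+\delta x)^4.$$

*(b) Suppose also that $x\to\infty$, $\delta x\to0$, $N/\kappa\to\infty$, and*

$$\delta d_{\lfloor\kappa t\rfloor}\to f(t):=\sigma t^{1+\rho}-yt$$

*locally uniformly, where $\sigma=\pm1$ and $y>0$. Put $Q:=P\{V_j>0\text{ for }j\le N\}$.*

* *If $\sigma=-1$, then $Q=o(\delta x)$.*
* *If $\sigma=1$ and $g$ is continuous at $y$, then $\limsup Q/(\delta x)\le2g(y)$.*
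* *If $\sigma=1$ and $d_j\ge c\delta j$ for $M\kappa\le j\le N$, for some fixed $c,M>0$, then $\liminf Q/(\delta x)\ge2g(y)$.*

**Proof.** Fix a small $h>0$, put $a:=h/\delta$, and suppose $x\le a$. Let $\tau$ be the first $j\ge1$ with $V_j\notin(0,a]$, truncated at $\kappa$, and put $p:=P\{V_\tau>a\}$. Given the past and the side of exit, the overshoot is either at most 2 or standard exponential.

Before time $\tau$ the drift of $V_j$ is at most $A\delta$ in absolute value, and that of $V_j^2$ is at least $1-2Ah\ge1/2$. Optional stopping gives

$$|EV_\tau-x|\le A\delta E\tau,\qquad E\tau\le2EV_\tau^2\le Ca(EV_\tau^++1)\le Ca(x+3+A\delta E\tau).$$

Moreover $ap-2\le EV_\tau\le(a+2)p+aE\tau/\kappa$. For $h$ small it follows that

$$E\tau\le Ch(1+x)/\delta,\qquad |ap-x|\le C(1+hx),\tag{2.2}$$

with $C$ independent of $h$.

(a) Keep $h$ fixed. If $x>a$, the bound holds even without the restriction to the event. If $x\le a$, the event is contained in $\{V_\tau>a\}\cup\{\tau\ge\kappa/5\}$, which has probability at most $C\delta(1+x)$ by (2.2). Given the walk up to $\tau$, the weight has expectation at most $C(1+\delta|V_\tau|)^4$ by Doob's inequality. The overshoot has bounded moments, and (a) follows.

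(b) By (2.2),

$$p=(\delta x/h)(1+O(h)+o(1)),\qquad P\{\tau>\sqrt h\,\kappa\}\le C\sqrt h\,\delta x.$$

On $\{V_\tau>a,\ \tau\le\sqrt h\,\kappa\}$ we apply the Markov property at $\tau$ and Donsker's theorem. Put

$$\psi(h,t_0):=P\{h+W_t+f(t_0+t)-f(t_0)>0\text{ for all }t\ge0\}.$$

The conditional probability of staying positive is asymptotically at most $\sup_{t_0\le\sqrt h}\psi(h+h^2,t_0)$. This is zero if $\sigma=-1$, and letting $h\downarrow0$ proves the first statement.

Under the hypothesis of the third statement, the conditional probability is asymptotically at least $\inf_{t_0\le\sqrt h}\psi(h,t_0)$. Here we use that, by the Hájek–Rényi inequality, the walk becomes non-positive after time $M'\kappa$ with conditional probability $O(1/M')$.

Let $\sigma=1$ and $0<\varepsilon<y$. For small $t_0$ and all $t\ge0$,

$$f(t)\le f(t_0+t)-f(t_0)\le(1+\varepsilon)t^{1+\rho}-(y-\varepsilon)t.$$

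With $\lambda^{1+2\rho}=1+\varepsilon$, Brownian scaling gives

$$\psi_y(h')\le\psi(h',t_0)\le\psi_{(y-\varepsilon)/\lambda}(\lambda h')\qquad(h'>0).$$

Let $n\to\infty$, then $h\downarrow0$, then $\varepsilon\downarrow0$. ∎

**Lemma 2.5.** *Let $1\le m\le\kappa/2$ and $z\ge\delta^{3/2}$. Put*

$$A(m,z):=\{|Y_k|>zk\text{ for }m\le k\le\kappa\},\qquad w:=(1+\delta|Y_\kappa|)^4.$$

*Then, with $C$ independent of $m$ and $z$,*

$$E[w;A(m,z)]\le C\delta\{\sqrt m+1/(zm)\},\tag{2.3}$$

$$P\{A(m,z),\ Y\text{ changes sign in }[m,\kappa]\}\le C\delta\{1+1/(zm)\}.\tag{2.4}$$

**Proof.** Call $k$ an upcrossing if $Y_{k-1}\le0<Y_k$. For $k\le\kappa/2$,

$$E[w;\text{ no upcrossing in }(k,\kappa]\mid Y_k=x]\le C\delta(1+|x|)(1+\delta|x|)^4.\tag{2.5}$$

Indeed, on this event either $Y$ keeps its sign for $\kappa/5$ steps, or it enters $[-2,0]$ within $\kappa/5$ steps and then stays non-positive for another $\kappa/5$ steps. Lemma 2.4(a) applies in both cases.

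For $m<k\le\kappa$ let $\pi_k$ be the probability that $k$ is an upcrossing and $|Y_j|>zj$ for $m\le j<k$. Given this event, $Y_k$ is standard exponential, by lack of memory. The events obtained by adding the requirement $Y_k\le zk$ are disjoint. Hence $\sum_k\pi_k(1-e^{-zk})\le1$, so that

$$\sum_k\pi_k\le1+1/(zm).$$

Split $A(m,z)$ according to the last upcrossing $k\in(m,\kappa]$. By (2.5), each $k\le\kappa/2$ contributes at most $C\delta\pi_k$ to $E[w;A(m,z)]$. The values $k>\kappa/2$ have total probability at most $\kappa e^{-z\kappa/2}$, so their contribution is negligible by the Cauchy–Schwarz inequality. Paths with no upcrossing contribute at most $C\delta\sqrt m$, by (2.5) at $k=m$. This proves (2.3).

For (2.4) it remains to consider a change of sign with no upcrossing. At such a change $Y_k\in[-2,0]$. On $A(m,z)$ this forces $k\le\kappa/2$, and (2.5) bounds the probability by $C\delta$. ∎

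**Proof of Theorem 2.1.** The infimum is attained by a $k$ that minimizes $|Z_k|$, so only $ED^2$ has to be evaluated. We first show that, at every continuity point $y>0$ of $g$,

$$\delta^{-2/3}P\{D>y\delta\}\to c_*\,y^{-1/3}g(y).\tag{2.6}$$

Put $z:=y\delta$, $J:=z^{-2/3}$ and $m:=\lfloor TJ\rfloor$, with $T$ fixed. Choose $K'\le\min(K,\kappa^2)$ with $K'/\kappa\to\infty$ so slowly that $\max_{\ell\le k\le K'}e_k=o(\delta)$. Define

$$A^+:=\{|Y_k|>k(z+e_k),\ \ell\le k\le K\},\qquad A^-:=\{|Y_k|>k(z-e_k),\ \ell\le k\le K'\}.$$

By Lemma 2.2, $P\{D>z\}$ lies between $P(A^+)$ and $P(A^-)$, up to $o(\delta^{2/3})$.

Let $B^\pm$ be the event that the inequalities in $A^\pm$ hold for $\ell\le k\le m$. They require $S_k$ to avoid an interval with centre $-kb_k=o(1)$ and length $2kJ^{-3/2}(1+o(1))$. Lemma 2.3 with $u=1$ gives

$$J^{-1/2}E[(sY_m)^+;B^\pm]\to a_T:=E[W_T^+e^{-2\Lambda_T}].\tag{2.7}$$

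Now condition on the walk up to time $m$, and apply Lemma 2.4(b) to

$$V_j=\operatorname{sign}(Y_m)\,Y_{m+j}-(m+j)(z\pm e_{m+j}).$$

Here $x=|Y_m|-o(1)$ and $\sigma=\operatorname{sign}(sY_m)$. When $\sigma=1$, the growth condition on $d_j$ holds if $\rho>0$ or $y<1$. In the remaining case $g(y)=0$ and no lower bound is needed.

Since the sequence $x$ in Lemma 2.4(b) is arbitrary, its conclusions hold uniformly for $x/\sqrt J$ in compact subsets of $(0,\infty)$. For other $x$ we use $Q\le C\delta(1+x)$, which follows from part (a). Together with (2.7) this yields

$$P(A^+)\ge\delta\sqrt J\,\{2g(y)a_T-o(1)\},$$

$$P\{A^-,\ Y\text{ has constant sign on }[m,K']\}\le\delta\sqrt J\,\{2g(y)a_T+o(1)\}.$$

Since $A^-\subset A(m,z/2)$, (2.4) shows that paths in $A^-$ with a change of sign in $[m,\kappa]$ have probability at most $C\delta\sqrt J/T+C\delta$. A change of sign in $[\kappa,K']$ requires some $\xi_k\ge z\kappa/2$ with $k\le\kappa^2$, which has negligible probability.

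As $\delta\sqrt J=\delta^{2/3}y^{-1/3}$, (2.6) follows once we show that $2a_T\to c_*$ as $T\to\infty$. Tanaka's formula gives

$$2a_T=E\int_0^Te^{-2\Lambda_t}dL_t.$$

The inverse $\nu$ of $L$ is a subordinator with Laplace exponent $\sqrt{2\lambda}$, and $\Lambda_{\nu_l}=\int_0^l(l-r)\,d\nu_r$. Hence

$$2a_T\to\int_0^\infty\exp\Big(-\int_0^l2\sqrt r\,dr\Big)dl=\int_0^\infty e^{-4l^{3/2}/3}\,dl=c_*.$$

This proves (2.6).

It remains to integrate (2.6) against $2y\,dy$. For $\delta^{2/5}\le y\le2$ put $z=y\delta$ and take

$$m=\lceil\max(z^{-2/3},C'y^{-3})\rceil,$$

with $C'$ so large that $e_k\le z/2$ for $m\le k\le\kappa$. For large $n$ we have $\ell\le m\le\kappa/2$ and $z/2\ge\delta^{3/2}$. Applying (2.3) to $A(m,z/2)$ gives

$$E\big[w;\ G,\ \min_{k\le\kappa}|Z_k|>y\delta\big]\le C(\delta^{2/3}y^{-1/3}+\delta y^{-3/2}).\tag{2.8}$$

In particular $P\{G,D>y\delta\}\le C\delta^{2/3}y^{-3/2}$ in this range.

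For $y>2$, on $G\cap\{D>y\delta\}$ we have $\delta|Y_\kappa|\ge y-1$, that is, $w\ge y^4$. So (2.8) at the value 1 gives $P\{G,D>y\delta\}\le C\delta^{2/3}y^{-4}$.

The range $y<\delta^{2/5}$ contributes at most $\delta^{4/5}=o(\delta^{2/3})$ to the integral. Finally, $E[D^2;G^c]\le E[Z_1^2;G^c]$ is negligible by Lemma 2.2. Dominated convergence gives $ED^2\sim C_\rho\delta^{8/3}$, and shows that $C_\rho<\infty$. ∎

### 2.b. Limit distribution

**Theorem 2.6.** *Under the assumptions of Section 1, for every $u>0$,*

$$\lim_{n\to\infty}P\{\kappa^{3/2}D>u\}=E\exp\Big(-2u\int_0^\infty t\,dL_t^{(\rho)}\Big),$$

*where $L^{(\rho)}$ is the local time at 0 of $W_t+t^{1+\rho}$. The integral is almost surely positive and finite.*

**Remark.** For $\rho=0$ the inverse local time has Laplace exponent $\sqrt{1+2\lambda}$, which includes killing at rate 1. The computation used for $c_*$ then turns the limit into

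$$\int_0^\infty\exp\Big\{-\frac{(1+4ul)^{3/2}-1}{6u}\Big\}\,dl.$$

This is asymptotic to $c_*u^{-1/3}$ as $u\to\infty$, so the limit law has infinite mean.

**Proof.** We compare the sample with an exact Pareto sample. The Gaussian shift that appears is familiar from Drees (2001).

Condition on $\omega_{N+1}=x$, where $x\ge\log(n/\kappa)-C$. Then $H_1,\dots,H_N$ are functions of

$$\zeta_i:=\gamma^{-1}\{\log U(e^{\omega_i})-\log U(e^x)\},\qquad i\le N.$$

These are the order statistics of an i.i.d. sample whose hazard rate $1-\varepsilon_n$ is determined by

$$1-\varepsilon_n\Big(\int_0^r\{1+\eta(e^{x+r'})\}dr'\Big)=\frac1{1+\eta(e^{x+r})}.$$

In particular $\sup|\varepsilon_n|\le C\delta$. Let $P_0$ be the law under which the $\zeta_i$ are standard exponential order statistics. Under $P_0$ we have $Z_k=S_k/k$, where now $\xi_i=i(\zeta_i-\zeta_{i+1})$ and $\zeta_{N+1}=0$. The log-likelihood ratio with respect to $P_0$ is

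$$\sum_{i\le N}\Big\{\log(1-\varepsilon_n(\zeta_i))+\int_0^{\zeta_i}\varepsilon_n\Big\}.\tag{2.9}$$

Take $N=\lfloor M\kappa\rfloor$ with $M\ge1$. It suffices to consider $x=\log(n/N)+o(1)$. Then

$$\varepsilon_n(r)/\delta\to\theta(r):=s(1+\rho)M^\rho e^{-\rho r}$$

boundedly. For bounded $q$ and standard exponential $\zeta$, the variable $\int_0^\zeta q-q(\zeta)$ has mean 0 and variance $Eq^2(\zeta)$. So under $P_0$, (2.9) equals

$$\delta\sum_{i\le N}\Big\{\int_0^{\zeta_i}\theta-\theta(\zeta_i)\Big\}-\frac M2E\theta^2(\zeta)+o_P(1).$$

Since $\theta$ is bounded and Lipschitz, the sum is $\sum_i(\xi_i-1)\theta(\zeta_{i+1})+O_P(\log N)$. Replacing $\zeta_{i+1}$ by $\log(N/i)$ changes it by a sum of orthogonal terms with second moments $O(1/i)$. With $f(t):=st^{1+\rho}$, (2.9) therefore equals

$$\delta\sum_{i\le N}f'(iM/N)(\xi_i-1)-\frac12\int_0^Mf'(t)^2dt+o_P(1).$$

By partial summation this is a continuous functional of $S^\kappa$, up to $o_P(1)$. The likelihood ratios are uniformly integrable, because they and their limit in law have mean 1. Apply Lemma 2.3 with $J=\kappa$ and $I_k=[-uk\delta^3,uk\delta^3]$. This gives

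$$P\{\min_{k\le N}|Z_k|>u\delta^3\}\to E\exp\Big(\int_0^Mf'dW-\frac12\int_0^Mf'^2-2u\Lambda_M\Big).$$

By the Cameron–Martin formula and symmetry, the limit is $E\exp(-2u\int_0^Mt\,dL^{(\rho)}_t)$.

On $G$ we have $|Z_k|\ge\delta/2-|S_k|/k$ for $N\le k\le K$. The Hájek–Rényi inequality gives $P\{\max_{k\ge N}|S_k|/k>\delta/4\}\le C/M$. Letting $M\to\infty$ proves the limit relation.

The integral is finite because $W_t+t^{1+\rho}\to\infty$. It is positive because the law of this process is equivalent to that of $W$ on bounded intervals. ∎

## 3. Sequential choice of k

We now restrict to rules that read the Hill plot from left to right and stop. Thus the event $\{\hat k\le k\}$ must be determined by $H_1,\dots,H_k$. The rule may still depend on $F$ and $n$.

**Theorem 3.1.** *Under the assumptions of Section 1 there are constants $c,C>0$ such that, for large $n$,*

$$c\,\kappa^{-9/7}\le\inf_{\hat k}E(H_{\hat k}-\gamma)^2\le C\,\kappa^{-9/7},$$

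*where the infimum is over all stopping times $\hat k\le K$ of the sequence $(H_k)$.*

**Proof.** For the upper bound, stop at the first $k\le\kappa$ with $|Z_k|\le\delta^{9/7}$, and at $\kappa$ if there is none. On $G$ we have $Z_\kappa^2\le\delta^2w$. By (2.8) with $y=\delta^{2/7}$ and Lemma 2.2,

$$EZ_{\hat k}^2\le\delta^{18/7}+C\delta^2\delta^{4/7}=O(\kappa^{-9/7}).$$

For the lower bound put $J:=\lfloor\delta^{-6/7}\rfloor$, $z:=J^{-3/2}$ and

$$B:=\{|Z_k|>z\text{ for }k\le J,\ \ sJZ_J\ge2\sqrt J\}.$$

Let $P_0$ be as in the proof of Theorem 2.6, with $N=J$. By Lemma 2.3,

$$P_0(B)\to E[e^{-2\Lambda_1};W_1\ge2]=:3\beta>0.$$

Outside a negligible event $\omega_{J+1}\ge\log(n/\kappa)-1$, and then the $P_0$-mean of (2.9) is $O(J\delta^2)=o(1)$. By Pinsker's inequality, the conditional law of $(H_1,\dots,H_J)$ given $(\xi_j)_{j>J}$ is then uniformly within $o(1)$ of its $P_0$-law in total variation.

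Let $\hat k$ be any stopping time. If $P_0\{B,\hat k\le J\}\ge\beta$, then

$$EZ_{\hat k}^2\ge\beta z^2/2\ge c\,\delta^{18/7}.$$

Otherwise $P_0\{B,\hat k>J\}\ge\beta$. Consider

$$R:=\{\sqrt J+s(Y_k-Y_J)>k(\delta/2+e_k)\text{ for }J\le k\le K\}.$$

This event depends only on $(\xi_j)_{j>J}$. Lemma 2.4(b) with $y=1/2$ gives $P(R)\ge c\delta\sqrt J$. By the conditional approximation and Lemma 2.2,

$$P\{B,\ \hat k>J,\ R,\ G\}\ge c'\delta\sqrt J.$$

On this event $sY_J\ge2\sqrt J-Je_J\ge\sqrt J$. Hence $|Z_k|>\delta/2$ for all $J\le k\le K$, and

$$EZ_{\hat k}^2\ge c'\delta^3\sqrt J/4\ge c''\delta^{18/7}.\qquad∎$$

## 4. Applications

Any estimator $\tilde\gamma$ yields a rule that uses only the data: let $\hat k$ minimize $|H_k-\tilde\gamma|$ over $k\le K$. The triangle inequality gives

$$\gamma D\le|H_{\hat k}-\gamma|\le\gamma D+2|\tilde\gamma-\gamma|.\tag{4.1}$$

So this rule attains the bound of Theorem 2.1, with its constant, whenever $E(\tilde\gamma-\gamma)^2=o(\kappa^{-4/3})$.

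*Fréchet distribution.*

For $F(x)=\exp(-x^{-1/\gamma})$ we have $\eta(t)\sim1/(2t)$ and $\kappa\sim(16n^2)^{1/3}$. The mean of the $\log X_i$, divided by Euler's constant, estimates $\gamma$ with mean squared error $O(1/n)$. Within this family the rule above therefore lowers the order $n^{-2/3}$ of $v_n$ to $n^{-8/9}$. For every $\gamma$ it is asymptotically best among all choices of $k\le K$.

*Comparison with bias reduction.*

Suppose that $\eta(t)=at^{-\rho}+O(t^{-2\rho})$, with $a\ne0$ unknown and $\rho>0$ known. Consider the jackknife combination (cf. Gomes, Martins and Neves (2000))

$$\tilde\gamma:=\frac{2^\rho H_k-H_{2k}}{2^\rho-1},\qquad k\sim n^{4\rho/(1+4\rho)}.$$

Here $2^\rho b_k-b_{2k}=O(k^{-1/2})$ and $e_k+e_{2k}=o(k^{-1/2})$. Lemma 2.2, applied with $2k$ in place of $K$, gives

$$E(\tilde\gamma-\gamma)^2=O(n^{-4\rho/(1+4\rho)}).$$

The bound of Theorem 2.1 has order $n^{-8\rho/(3+6\rho)}$, and the two exponents agree at $\rho=1/2$.

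* If $\rho<1/2$, the mean squared error of $\tilde\gamma$ is smaller by a power of $n$ than that of Hill's estimator with any choice of $k\le K$. The rule in (4.1) attains the bound of Theorem 2.1.
* If $\rho\ge1/2$, the rule in (4.1) gives Hill's estimator itself the mean squared error $O(n^{-4\rho/(1+4\rho)})$.

*Cauchy and log-gamma distributions.*

For the Cauchy distribution $\eta(t)\sim2\pi^2/(3t^2)$, so $\kappa\sim\{9/(2\pi^2)\}^{2/5}n^{4/5}$. If $\log X$ has a gamma distribution with scale $\gamma$ and shape $\alpha\ne1$, then $\eta(t)\sim(\alpha-1)/\log t$. In that case $\rho=0$, and Theorem 2.1 reads

$$\inf_{\hat k}E(H_{\hat k}-\gamma)^2\sim\frac9{20}\Big(\frac34\Big)^{2/3}\Gamma\Big(\frac53\Big)\,\gamma^2\Big(\frac{|\alpha-1|}{\log n}\Big)^{8/3}.$$

The exact orders are as follows.

| | Cauchy | log-gamma |
|---|---|---|
| $v_n$ (non-random $k$) | $n^{-4/5}$ | $(\log n)^{-2}$ |
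| least mean squared error, stopping times | $n^{-36/35}$ | $(\log n)^{-18/7}$ |
| least mean squared error, arbitrary $\hat k$ | $n^{-16/15}$ | $(\log n)^{-8/3}$ |
| least squared error, in probability | $n^{-12/5}$ | $(\log n)^{-6}$ |
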